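# A Constant Number of Projections Gives Vanishing Per-Weight Leakage in Private Inference with Uniform Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private inference model of Deng, Ramkumar, Bitar and Raviv, a server holds a uniformly random weight vector over a finite real alphabet and publishes a query. A user answers with linear projections of its data, from which the server recovers the inner product exactly. Their protocols can make each weight, taken alone, independent of the query. For $2^m$ levels this takes $m$ projections for perfect sets and $2^m$ for hard sets. We ask how far these numbers can be lowered when leakage is measured per weight and the server may randomize.

For uniform quantizers, an absolute (but large) constant number of projections leaks at most $2^{-\Omega(m)}$ bits about each weight, at every vector length. For algebraically independent levels and long vectors, we find the exact tradeoff: $\ell\le 2^m$ projections hide $\log\ell$ bits per weight, so the hard set protocol is optimal. For perfect sets with algebraically independent generators and long vectors, $\Omega(m/\log m)$ projections are necessary even if one bit per weight may leak. Finally, coefficient complexity does not determine the cost of hiding each weight perfectly.

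## I. Introduction

A provider that serves a trained model wants to keep its weights secret, and a customer wants to keep its data secret. Many models begin by computing an inner product between the two. Raviv, Bitar and Yaakobi [11] studied this step for quantized weights, with guarantees that need no computational assumption. Deng and Raviv [4] later allowed the product to be approximate, for $\pm1$ weights.

Deng, Ramkumar, Bitar and Raviv [3] treated exact retrieval over general alphabets. They organized the alphabets by *coefficient complexity*, a notion from [10], and gave protocols for the two extremes, *perfect sets* and *hard sets*. Their motivating perfect set is the uniform midrise quantizer. They asked for an optimal hard set protocol, and whether a sharper tradeoff can be expressed through coefficient complexity.

We study these questions under *individual privacy*, which measures what the query reveals about each single weight. The term is borrowed from private information retrieval [7]. The protocols of [3] provide this kind of privacy, and to our knowledge they use the fewest projections known for it. We show that they are optimal or nearly optimal for generic alphabets. For the uniform quantizer they can be improved by an unbounded factor, at the price of vanishing leakage.

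Section II states the problem and the results. Section III obtains protocols from low-rank matrices. Section IV constructs such matrices for uniform quantizers, and Section V proves the lower bounds. Section VI lists open problems. Three technical proofs are deferred to the appendix.

## II. Preliminaries

### A. Problem statement

Let $A\subset\mathbb R$ have $a\ge2$ elements. The server holds $W$, uniform on $A^n$, and the user holds $x\in\mathbb R^n$. A protocol with $\ell$ projections has three steps.

1. The server publishes a finitely valued query $Q$, computed from $W$ and private randomness.
2. The user derives vectors $v_1,\dots,v_\ell$ from $Q$ and returns the numbers $\langle v_j,x\rangle$.
3. The server outputs $\langle W,x\rangle$, which must be correct for every $x$.

This is the model of [3], except that the query may be randomized, as it is in their random key protocol. Correctness forces $W\in\operatorname{Span}\{v_1,\dots,v_\ell\}$. Otherwise, some $x$ would produce the same answers as $x=0$ while $\langle W,x\rangle\neq0$.

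As in [3], the user's loss of privacy is measured by $\ell$. The *leakage* of weight $i$ is
$$I(W_i;Q)=\log a-H(W_i\mid Q).$$
A protocol has *perfect individual privacy* if all $n$ leakages are zero.

The coefficient complexity $C(A)$ is the least $\theta$ such that $A\subseteq\{\lambda_0\pm\lambda_1\pm\dots\pm\lambda_\theta\}$ for some reals $\lambda_i$. It satisfies $\lceil\log a\rceil\le C(A)\le a-1$ [10]. A set of size $2^m$ is *perfect* if it equals $\{\pm\lambda_1\pm\dots\pm\lambda_m\}$ for some *generators* $\lambda_i$. It is *hard* if $C(A)=2^m-1$. A *uniform quantizer* is an arithmetic progression.

### B. Our contributions

The perfect set protocol of [3] uses at least $m$ projections, and the hard set protocol at least $2^m$. Both attain these numbers with a single block. The query then determines $W$ up to one uniform shift from $\mathbb F_2^m$, applied to all coordinates, so individual privacy is perfect. We prove the following.

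- **Uniform quantizers (Theorem 1).** There are absolute constants $\ell_0$ and $\gamma>0$ such that, for all $a$ and $n$, $\ell_0$ projections give leakage at most $a^{-\gamma}$ for every weight.
- **Generic hard sets (Theorem 2).** For algebraically independent levels and $\ell\le a$, the largest average of $H(W_i\mid Q)$ tends to $\log\ell$ as $n\to\infty$. For $n>(a-1)^2$, perfect individual privacy needs exactly $a$ projections.
- **Generic perfect sets (Theorem 3).** For algebraically independent generators and $n\ge 2^m$, an average leakage of at most one bit needs $\Omega(m/\log m)$ projections.
- **Coefficient complexity (Theorem 4).** Some sets of maximal complexity have perfect individual privacy with two projections. Some sets of almost minimal complexity need $a$ projections for it when $n\ge a^4$.

The constant $\ell_0$ is large. Theorem 1 settles the growth with the bit width, and offers no gain at practical widths.

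### C. Notations

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is a unit vector. We write $\delta_y$ for the point mass at $y$. Ranks are over $\mathbb R$, and algebraic independence is over $\mathbb Q$. All constants in $O(\cdot)$ are absolute.

### D. Justification for the individual-privacy parameter

The server's measure in [3] is the total leakage, for which they prove $I(W;Q)\ge(n-\ell)\log a$. Suppose the server simply publishes $W_\ell,\dots,W_n$, and the user returns $x_1,\dots,x_{\ell-1}$ and $\sum_{i\ge\ell}W_ix_i$. This comes within $\log a$ bits of the bound for every alphabet, yet it gives away all but $\ell-1$ weights.

Total leakage therefore barely distinguishes between alphabets, and it does not record that the protocols of [3] expose no weight. Individual privacy does both. It does not hide relations between weights, since the bound on $I(W;Q)$ still applies. As in [3], we do not count what the final prediction reveals.

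## III. The table protocol

A *table* is a finite real matrix $M$ together with distributions $\mu$ on its rows and $\nu$ on its columns. Rows are indexed by *keys* and columns by *labels*. We write $K\sim\mu$ and $Y\sim\nu$ for an independent key and label, and $Z=M(K,Y)$.

A table is *balanced* if $M(k,Y)$ has the same distribution for every key $k$. It is *flat* over $A$ if this distribution is uniform on $A$.

### A. The protocol

Take a flat table of rank $\ell$ and write $M(k,y)=\sum_{j=1}^\ell f_j(k)g_j(y)$. The following generalizes the random key protocol of [3].

i) The server draws a private key $K\sim\mu$. Independently for each $i$, it draws $Y_i$ from $\nu$ conditioned on $M(K,Y_i)=W_i$. It publishes $Q=(Y_1,\dots,Y_n)$.

ii) The user returns $\sum_i g_j(Y_i)x_i$ for $j=1,\dots,\ell$.

iii) The server combines the answers with coefficients $f_j(K)$, obtaining $\sum_iM(K,Y_i)x_i=\langle W,x\rangle$.

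### B. Merit of the protocol

**Lemma 1.** *For every $n$ and $i$, the table protocol has $H(W_i\mid Q)=H(Z\mid Y)$.*

*Proof.* By flatness, the probability of a key $k$, labels $y_1,\dots,y_n$ and weights $w$ is
$$\mu(k)\prod_i\frac1a\cdot a\,\nu(y_i)\,\mathbf 1[M(k,y_i)=w_i].$$
So $K,Y_1,\dots,Y_n$ are independent, each $Y_i$ has distribution $\nu$, and $W_i=M(K,Y_i)$. ∎

A matrix of rank $\ell$ over $A$ has at most $a^\ell$ distinct columns. After equal columns are merged, the query therefore takes at most $\lceil n\ell\log a\rceil$ bits.

**Example 1 (cyclic table).** Index $A=\{\alpha_j\}$ by $\mathbb Z_a$. For $\ell\le a$, take uniform keys $0,\dots,\ell-1$, uniform labels in $\mathbb Z_a$, and $M(k,y)=\alpha_{k+y}$. This table is flat, has rank at most $\ell$, and has $H(Z\mid Y)=\log\ell$.

**Example 2.** Let $G$ be the group of the 24 signed cyclic shifts of $\mathbb R^3$. Put $u=(3,2,0)$, $v=(1,1,3)$ and $M(g,h)=\langle gu,hv\rangle$, with $g$ and $h$ uniform on $G$. Every row and column lists the values $\pm3\pm2$, $\pm3\pm6$ and $\pm2\pm9$ equally often. These are $\pm1,\pm3,\dots,\pm11$. So this 12-level quantizer has perfect individual privacy with $3<\log12$ projections.

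Latin squares give flat tables with zero leakage. Their ranks and singular values were studied for small orders in [2].

## IV. The uniform quantizer PI problem

The construction starts from Archimedes' theorem: the inner product of a fixed unit vector with a uniform point of the sphere $S^2$ is uniform on $[-1,1]$. This is a continuous flat table of rank three. Lattice points on a sphere imitate it at a coarse scale, and a bounded number of further tables hide the low digits.

The difficulty is that the rows must have *exactly* the same distribution. Otherwise a long query could identify the key. Our main tool, Lemma 4, turns approximate balance into exact balance by adding labels of small total mass.

### A. Technical lemmas

Let $R$ be a sufficiently large integer, let $D\le5$, and let $\mathcal K\subset\mathbb Z^D$ be a nonempty set of keys of norm $R$. Labels are pairs $(c,v)\in\mathbb Z\times\mathbb Z^D$, and the entry at key $u$ is $c+\langle u,v\rangle$. Any such table has rank at most $D+1$.

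The *profile* at $u$ of a finitely supported signed measure $\nu$ on labels is
$$\nu_u(j)=\sum_v\nu(j-\langle u,v\rangle,\,v).$$
The *imbalance* of $\nu$ is $\max_{u,u',j}|\nu_u(j)-\nu_{u'}(j)|$, and $\nu$ is balanced if this is zero. We say that $\nu$ has *range* $N$ if all entries of all labels in its support lie in $[-N,N]$.

The first lemma removes an imbalance if negative masses are allowed.

**Lemma 2.** *There is an absolute integer $C_1\ge2$ such that the following holds with $L=R^{C_1}$. Fix $u_0\in\mathcal K$. Suppose the differences $\nu_u-\nu_{u_0}$ are bounded by $\varepsilon$ and supported in $[-N,N]$, where $N\ge2$. Then there is a signed measure $\sigma$ with $\sigma_u=\nu_u-\nu_{u_0}$ for all $u$. It is supported on $|c|\le N+L$, $\|v\|\le L$, and each of its masses is at most $N^L\varepsilon$ in absolute value.*

Put $r=2L^2+1$ and $\Lambda=L^5$. Let $\psi$ be the distribution function of the mean of $r+2$ independent uniform variables on $[0,1]$. Thus $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

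**Lemma 3.** *Let $F$ be a product of at most three functions $\psi(p_i)$ on $\mathbb R^D$, where the $p_i$ are polynomials of degree at most two. Suppose that, on the support of $F$, their first partial derivatives are bounded by $10/\Lambda$ and their second by $(10/\Lambda)^2$. Then $|\partial_j^rF|\le2^{-r}$ for every coordinate $j$. If $F$ is supported in a ball of radius $N$, then*
$$\Big|\sum_{v\in\mathbb Z^D}F(v)-\int F\Big|\le(2N)^D2^{-r}.$$

Both lemmas are proved in the appendix. We now make the correction nonnegative.

**Lemma 4.** *Let $L^{12}\le N\le2^R$. Let $\nu$ be a distribution on labels with range $N$ and imbalance at most $2^{-L^2}$. There is a nonnegative measure $\theta$, with mass at most $N^{-2}$ and range $N(1+3/R)$, such that $\nu+\theta$ is balanced.*

*Proof.* Put $\tau=N/R$, $T=N+2\tau$ and $T'=T+R^2/2$. Define a measure on the region between two paraboloids:
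$$\omega(c,v)=\psi\Big(\frac{T+c-\|v\|^2/2}{\tau}\Big)\,\psi\Big(\frac{T-c-\|v\|^2/2}{\tau}\Big).$$
It is supported on $|c|<T$, $\|v\|^2<2T$, so its mass is at most $N^4$. Completing squares and using $\|u\|=R$ gives
$$\omega_u(j)=\sum_v\psi\Big(\frac{T'+j-\|v+u\|^2/2}{\tau}\Big)\,\psi\Big(\frac{T'-j-\|v-u\|^2/2}{\tau}\Big).\tag{1}$$
In particular, $\omega$ has range $T'\le N(1+3/R)$.

The profiles of $\omega$ agree exactly near both ends. Let $j\le-T/2$. If the first factor in (1) is nonzero, then $\|v+u\|^2\le T+R^2$. It follows that $\|v-u\|^2\le2T$, so the second factor equals 1. The sum is then independent of $u$, by translating $v$. The case $j\ge T/2$ is symmetric.

For $|j|<T/2$, apply Lemma 3 to the summand of (1). On its support, the first derivatives of the two arguments are at most $2R/\sqrt N\le2/\Lambda$, and the second derivatives are at most $R/N\le\Lambda^{-2}$. The integral of the summand is independent of $u$, by rotation. Hence $\omega$ has imbalance at most $2(2N)^52^{-r}\le2^{-L^2}$.

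Let $\eta=N^{-7}$. The profile differences of $\nu+\eta\omega$ are supported in $[-N,N]$ and bounded by $2\cdot2^{-L^2}$. Lemma 2 gives $\sigma$ such that $\nu+\eta\omega-\sigma$ is balanced. Since $\log N\le R\le\sqrt L$, its masses satisfy
$$|\sigma(c,v)|\le2N^L2^{-L^2}\le\eta.$$
On the support of $\sigma$ we have $T-|c|-\|v\|^2/2\ge2\tau-L-L^2/2\ge\tau$, so $\omega=1$ there. Thus $\theta=\eta\omega-\sigma$ satisfies $0\le\theta\le2\eta\omega$, which proves the lemma. ∎

### B. Two balanced tables

The first table adds the key to almost every column, which will hide one digit.

**Lemma 5.** *There is an absolute integer $C_2\ge1$ such that, for every large integer $B$, there is a balanced integer table with keys $s\in\{0,\dots,B-1\}$, rank at most 6, and entries bounded by $B^{C_2}$ in absolute value. With probability at least $1-1/B$ over the label, its column has the form $s\mapsto c+s$.*

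*Proof.* Take $R=B$ and $D=5$. By Lagrange's four-square theorem, each $s$ is the first coordinate of some $u\in\mathbb Z^5$ of norm $B$. Fix one such $u$ as the key for $s$. The desired labels are those with $v=e_1$.

Put $J=L^2$, $V=\Lambda^7$ and $S=BV\Lambda$. Let $\beta_i$ be the Lagrange interpolation weights for the nodes $i=-J,\dots,J$, evaluated at $1/V$. For $i\ne0$,
$$|\beta_i|\le\frac{(J!)^2/V}{|i-1/V|\,(J+i)!\,(J-i)!}\le\frac2V.$$
Define $b(c)=\psi(2-c^2/S^2)$ and $g(t)=\psi(2-\|t\|^2/\Lambda^2)$, and set
$$\varphi=\delta_{e_1}-\sum_{0<|i|\le J}\beta_i\,\delta_{iVe_1}+\frac2V\sum_{t\in\mathbb Z^5}g(t)\,\delta_{Vt}.$$
This measure is nonnegative because $g(ie_1)=1$ for $|i|\le J$. Its mass outside $e_1$ is at most $4(3\Lambda)^5/V\le1/\Lambda$.

Let $\nu(c,v)$ be $b(c)\varphi(v)$ divided by its total mass, which is at least 1. Before this normalization, the profile is
$$\Big[b(j-s)-\sum_{0<|i|\le J}\beta_i\,b(j-iVs)\Big]+\frac2V\sum_tg(t)\,b\big(j-V\langle u,t\rangle\big).$$

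By Lemma 3, the function $\alpha\mapsto b(j-\alpha Vs)$ has $r$-th derivative at most $2^{-r}$. Since $r=2J+1$, the interpolation remainder formula shows that the bracket is within $2^{-r}$ of $\beta_0b(j)$.

Lemma 3 also applies to the last sum, as its arguments have first derivatives at most $3/\Lambda$ and second derivatives at most $2/\Lambda^2$. So the last term is within $2^{-r}$ of an integral that is independent of $u$, by rotation.

Thus $\nu$ has imbalance at most $4\cdot2^{-r}$ and range $N=3S=3BL^{40}$. Apply Lemma 4 and normalize $\nu+\theta$. The entries are at most $2N\le B^{C_2}$, with $C_2=40C_1+2$. The probability that $v=e_1$ is at least $(1+1/\Lambda)^{-1}(1+N^{-2})^{-1}\ge1-1/B$. ∎

The second table is the discrete form of Archimedes' theorem. It uses the following consequence of a theorem of Lubotzky, Phillips and Sarnak [9], derived in the appendix.

**Lemma 6.** *If $R$ is a large power of 5, every point of $S^2$ is within distance $R^{-1/12}$ of $u/R$ for some $u\in\mathbb Z^3$ of norm $R$.*

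**Lemma 7.** *Let $R$ be a large power of 5 and let $L^{12}\le N\le2^{R-1}$. There is a balanced integer table of rank at most 4, with entries in $[-N(1+6/R),\,N(1+6/R)]$, that has these properties.*

*(a) Every value has probability at most $(1+O(1/R))/(2N)$ in every row.*

*(b) With probability at least $1-N^{-2}$ over the label $y$, every interval of any length $P$ contains $M(K,y)$ with probability at most*
$$(1+O(1/R))\,\frac{P+2NR^{-1/12}}{2N}.$$

*Proof.* The keys are all $u\in\mathbb Z^3$ of norm $R$. To draw a key, choose $U$ uniformly on $S^2$ and take the key nearest to $RU$. Put $\rho=N/R$ and define
$$b(c)=\psi\Big(2-\frac{c^2}{\rho^2}\Big),\qquad g(v)=\psi\Big(R-\frac{R\|v\|^2}{\rho^2}\Big)\,\psi\Big(\frac{R\|v\|^2}{\rho^2}-R+2\Big).$$
Then $g$ is supported on $1-2/R\le\|v\|^2/\rho^2\le1$, and both $\int b$ and $\int g$ exceed 2. Let $\nu(c,v)$ be proportional to $b(c)g(v)$.

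Lemma 3 applies to $b$, to $g$ and to $v\mapsto g(v)\,b(j-\langle u,v\rangle)$. Indeed, the first derivatives of their arguments are $O(R^2/N)$ and the second are $O(R^4/N^2)$. The integral of the third function is independent of $u$, so $\nu$ has imbalance at most $2^{-L^2}$.

Apply Archimedes' theorem on each sphere in the support of $g$. This gives
$$\int g(v)\,b(j-\langle u,v\rangle)\,dv\le\frac{\int g\int b}{2N(1-2/R)}.$$
Hence $\nu_u(j)\le(1+O(1/R))/(2N)$.

The range of $\nu$ is $N(1+2/R)$. Apply Lemma 4 with this range and normalize. The resulting range is $N(1+6/R)$, and each profile value grows by at most $N^{-2}$. This proves (a).

With probability at least $1-N^{-2}$, the label $(c,v)$ lies in the support of $\nu$. By Lemma 6, $\langle K,v\rangle$ is then within $NR^{-1/12}$ of $R\langle U,v\rangle$. The latter is uniform on an interval of length $2R\|v\|\ge2N(1-2/R)$. This proves (b). ∎

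### C. Merit of the protocol

**Theorem 1.** *There are absolute constants $\ell_0$ and $\gamma>0$ with the following property. For every arithmetic progression $A$ with $a\ge2$ terms and every $n$, some protocol uses at most $\ell_0$ projections and has $I(W_i;Q)\le a^{-\gamma}$ for all $i$.*

*Proof.* Example 1 with $\ell=a$ handles all $a$ below any absolute threshold, so assume $a$ is large. An affine change of the entries raises the rank by at most one. We may therefore take $A$ to be the $a$ consecutive integers starting at $-\lfloor a/2\rfloor$.

*Parameters.* Put $C_3=12(C_2+3)$ and $d=12C_1C_3$. Let $B$ be the largest power of 5 with $B^{d+C_2+1}\le a$. Then $a\le B^{d+C_2+2}$. Set
$$R=B^{C_3},\qquad N=\frac a2\Big(1-\frac1B\Big).$$
For this $R$ we have $L^{12}=B^d\le N\le2^{R-1}$, so Lemma 7 gives a table $M_*$. Let $M_0,\dots,M_{d-1}$ be copies of the table of Lemma 5 with parameter $B$. Using independent keys and independent labels for the summands, form
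$$M=M_*+\sum_{i=0}^{d-1}B^iM_i.$$
This table has rank at most $6d+4$. Its entries lie in $A$, because their absolute values are at most
$$N(1+6/R)+2B^{d-1+C_2}\le a/2-1.$$

*Flatness.* Every row of $M$ has the same distribution $\pi$, namely the convolution of the row distributions of the summands. By Lemma 7(a), $\pi(j)\le(1+O(1/B))/a$. Choose $\xi=O(1/B)$ so that $(1-\xi)\pi(j)\le1/a$ for all $j$.

Multiply all label probabilities by $1-\xi$. For each $j\in A$, add a constant column with value $j$ and probability $1/a-(1-\xi)\pi(j)$. The new table is exactly flat, and its rank is at most $6d+5$.

*Leakage.* With probability $1-O(1/B)$, the label is not one of the added ones, its $M_*$ part satisfies Lemma 7(b), and all its digit columns have the form $s\mapsto c+s$. Given such a label, $Z$ is the sum of three terms:

- a constant;
- the entry of $M_*$;
- an independent variable $\sum_iB^is_i$, uniform on $\{0,\dots,B^d-1\}$.

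Since $2NR^{-1/12}\le a/B^{C_2+3}\le B^{d-1}$, Lemma 7(b) shows that every value of $Z$ has conditional probability at most
$$\frac1{B^d}\,(1+O(1/R))\,\frac{B^d+B^{d-1}}{2N}=\frac{1+O(1/B)}a.$$
Therefore $H(Z\mid Y)\ge\log a-O((\log a)/B)$. By Lemma 1, the leakage is at most $a^{-\gamma}$ with $\gamma=1/(2(d+C_2+2))$. ∎

**Remark 1.** Run this protocol independently on $t\le n$ fixed nonempty blocks. It then uses at most $\ell_0t$ projections, keeps every leakage at most $a^{-\gamma}$, and has $H(W\mid Q)\ge t(\log a-a^{-\gamma})$. This is within a constant factor of the upper bound $H(W\mid Q)\le\ell\log a$ of [3].

## V. Bounds and optimality of protocols

### A. From protocols to tables

The bounds in this section apply to all protocols of Section II-A.

**Lemma 8.** *Suppose every table with entries in $A$ and rank at most $\ell$ satisfies $H(Z\mid K)+H(Z\mid Y)\le\log a+\beta$. Then every protocol with $\ell$ projections satisfies*
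$$\frac1n\sum_iH(W_i\mid Q)\le\beta+\log\Big(1+\frac{a-1}n\Big).$$

*Proof.* Fix a query $q$. Form the table whose rows are the vectors $w$ consistent with $q$, with their posterior probabilities, and whose $n$ columns are uniformly weighted. Its rank is at most $\ell$.

Let $Y$ and $Y'$ be independent uniform indices, independent of $(W,Q)$. Averaging the hypothesis over $q$ gives
$$H(W_Y\mid W)+\frac1n\sum_iH(W_i\mid Q)\le\log a+\beta.$$
By Jensen's inequality,
$$H(W_Y\mid W)\ge-\log\Pr[W_Y=W_{Y'}]=\log a-\log\Big(1+\frac{a-1}n\Big).\qquad∎$$

### B. Optimality of the hard set protocol

If $A\subseteq\{\lambda_0\pm\lambda_1\pm\dots\pm\lambda_\theta\}$, then all differences of elements of $A$ lie in the rational span of $\lambda_1,\dots,\lambda_\theta$. Hence
$$C(A)\ge\dim_{\mathbb Q}\operatorname{Span}_{\mathbb Q}(A-A).\tag{2}$$
So a set of $2^m$ algebraically independent numbers is hard. Almost every choice of levels is algebraically independent.

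**Theorem 2.** *If the elements of $A$ are algebraically independent, every protocol with $\ell$ projections satisfies*
$$\frac1n\sum_iH(W_i\mid Q)\le\log\ell+\log\Big(1+\frac{a-1}n\Big).$$
*For $\ell\le a$ and every $n$, the value $\log\ell$ is achievable. If $n>(a-1)^2$, perfect individual privacy is possible exactly when $\ell\ge a$.*

*Proof.* We show that every table of rank at most $\ell$ satisfies
$$H(Z\mid K)+H(Z\mid Y)\le H(Z)+\log\ell.\tag{3}$$
Kaced, Romashchenko and Vereshchagin [8] proved inequalities of this form under conditions on supports and biclique covers. Here the hypothesis is on rank.

Delete the keys and labels of probability zero. Write $M=\sum_{\alpha\in A}\alpha P_\alpha$, where $P_\alpha$ is the indicator matrix of $\alpha$. Each minor of order $\ell+1$ of $\sum_\alpha t_\alpha P_\alpha$ is an integer polynomial that vanishes at an algebraically independent point. It is therefore identically zero, and so $\operatorname{rank}P_\alpha\le\ell$.

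Put $p(\alpha)=\Pr[Z=\alpha]$, $r_\alpha(k)=\Pr[Z=\alpha\mid K=k]$ and $s_\alpha(y)=\Pr[Z=\alpha\mid Y=y]$. Define
$$N_\alpha(k,y)=P_\alpha(k,y)\sqrt{\frac{\mu(k)\nu(y)}{r_\alpha(k)s_\alpha(y)}},$$
with value zero where $P_\alpha$ vanishes. For any functions $f$ and $g$, Cauchy–Schwarz gives
$$\Big(\sum_{k,y}\mu(k)\nu(y)P_\alpha(k,y)f(k)g(y)\Big)^2\le\sum_k\mu(k)r_\alpha(k)f(k)^2\;\sum_y\nu(y)s_\alpha(y)g(y)^2.$$
So $N_\alpha$ has operator norm at most 1. Its rank is at most $\ell$, so its squared Frobenius norm is at most $\ell$. Consequently,
$$\mathbb E\,\frac{p(Z)}{r_Z(K)s_Z(Y)}=\sum_\alpha p(\alpha)\|N_\alpha\|_F^2\le\ell.$$
Jensen's inequality yields (3), and Lemma 8 gives the bound.

Example 1 achieves $\log\ell$. Finally, if $\ell\le a-1$ and $n>(a-1)^2$, then $\ell(1+(a-1)/n)<a$, so some leakage is positive. ∎

For these alphabets, with $a=2^m$ and $n>(a-1)^2$, the single-block hard set protocol of [3] thus uses the fewest projections possible for perfect individual privacy.

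### C. Near-optimality of the perfect set protocol

**Theorem 3.** *Let $A=\{\pm\lambda_1\pm\dots\pm\lambda_m\}$ with $\lambda_1,\dots,\lambda_m$ algebraically independent. Every protocol with $\ell$ projections satisfies*
$$\frac1n\sum_iH(W_i\mid Q)\le2\ell\log(\ell+1)+\log\Big(1+\frac{2^m-1}n\Big).$$
*In particular, if $n\ge2^m$ and the average leakage is at most one bit, then $2\ell\log(\ell+1)\ge m-2$.*

*Proof.* Take a table of rank $\rho\le\ell$, and write $M=\sum_i\lambda_iB_i$ with sign matrices $B_i$. Put $M(t)=\sum_it_iB_i$. By algebraic independence, $M(t)$ has rank at most $\rho$ for every real $t$. Also, one of its minors of order $\rho$ is a nonzero form of degree $\rho$ in $t$.

Choose a monomial $\prod_it_i^{d_i}$ of this form. By the Combinatorial Nullstellensatz [1], the form is nonzero at some $t\in\prod_i\{0,\dots,d_i\}$. Fix this $t$. Then $M(t)$ has rank $\rho$. Since $\sum_it_i\le\rho$, its entries take at most $\rho+1$ values. It therefore has at most $(\rho+1)^\rho$ distinct rows, and the same bound holds for its columns.

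Let $U$ be the row of $M(t)$ at $K$, and let $V$ be its column at $Y$. Then $H(U),H(V)\le\ell\log(\ell+1)$.

We use an observation of Flanders [5]. If $\xi$ is in the left kernel of $M(t)$ and $\zeta$ in its right kernel, then $\xi B_i\zeta=0$. Indeed, border a nonsingular $\rho\times\rho$ submatrix by the row combination $\xi$ and the column combination $\zeta$. For $M(t)+\varepsilon B_i$, the bordered determinant must vanish. Its coefficient of $\varepsilon$ is a nonzero multiple of $\xi B_i\zeta$.

Apply this to $\xi=e_k-e_{k'}$ and $\zeta=e_y-e_{y'}$, where $k,k'$ index equal rows of $M(t)$ and $y,y'$ index equal columns. It follows that, on each rectangle where $U$ and $V$ are fixed, $B_i(k,y)=\phi(k)+\chi(y)$ for some functions $\phi$ and $\chi$. Since $B_i$ takes at most two values, one of these functions is constant.

On each rectangle, then, each of the $m$ signs depends only on the key or only on the label. Hence $H(Z\mid K,V)+H(Z\mid Y,U)\le m$, and
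$$H(Z\mid K)+H(Z\mid Y)\le m+H(U)+H(V)\le m+2\ell\log(\ell+1).$$
Lemma 8 completes the proof. ∎

So Theorem 1 does not extend to all perfect sets.

### D. Coefficient complexity

**Theorem 4.**

*(i) For every odd prime $a$, some set $A$ of size $a$ has $C(A)=a-1$ and admits perfect individual privacy with two projections, for all $n$.*

*(ii) If $A\subset\mathbb Z$ has exactly one odd element and $n\ge a^4$, perfect individual privacy requires $a$ projections. For every $a\ge2$, some such set has $C(A)\le\lceil\log a\rceil+1$.*

*Proof.* (i) Let $\alpha_j=\cos(1+2\pi j/a)$ for $j\in\mathbb Z_a$. The cyclic table with all $a$ keys has rank two, by the addition formula, and zero leakage. This is the real part of a rotated version of the roots-of-unity protocol of [3].

Suppose $\sum_jc_j\alpha_j=0$ with rational $c_j$. Then $e^{\mathrm i}S+e^{-\mathrm i}\bar S=0$, where $S=\sum_jc_je^{2\pi\mathrm ij/a}$ is algebraic. Since $e^{2\mathrm i}$ is transcendental, $S=0$. Since $a$ is prime, all the $c_j$ are equal. So the $\alpha_j$ are distinct and their differences span $a-1$ dimensions over $\mathbb Q$. Now apply (2).

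(ii) Call $w$ *typical* if fewer than $n/(a-1)$ of its entries are odd. By Chebyshev's inequality, $W$ is atypical with probability at most $(a-1)^3/n<1/a$. Fix a query for which this conditional probability is also less than $1/a$.

Under perfect individual privacy, each entry is odd with conditional probability $1/a$. So each position is odd in some typical vector consistent with this query.

For $j=1,\dots,a$, choose a position $i_j$ at which $w^{(1)},\dots,w^{(j-1)}$ are all even. Then choose a consistent typical vector $w^{(j)}$ that is odd at $i_j$. The position exists because the odd entries of $a-1$ typical vectors do not cover all positions.

Modulo 2, the matrix $(w^{(j)}_{i_k})_{j,k}$ is triangular with unit diagonal. Its determinant is odd, so $\ell\ge a$.

Finally, $\{1\}\cup\{0,2,\dots,2a-4\}$ has one odd element and lies in a progression of length $2^{\lceil\log a\rceil+1}$. This gives the complexity bound. ∎

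Part (ii) also covers the power-of-two alphabet $\{1,2,4,\dots,2^{a-1}\}$.

## VI. Conclusion and future work

Fix an allowed leakage of one bit per weight, and consider long weight vectors with $2^m$ levels. The number of projections needed is $\Theta(2^m)$ for generic alphabets. It lies between $\Omega(m/\log m)$ and $m$ for generic perfect sets, and it is bounded for uniform quantizers.

We do not know whether a bounded number of projections can give a uniform quantizer *perfect* individual privacy. Our added labels balance the rows exactly but leave a small leakage. Example 2 shows that fewer than $\log a$ projections sometimes suffice. Removing the logarithmic factor in Theorem 3 is also open, as is reducing $\ell_0$ to a practical size.

## Appendix: Omitted proofs

*Proof of Lemma 2.* We encode profiles by polynomials, as is done for line sums in discrete tomography [6]. Below, $\mathrm{poly}$ denotes a quantity bounded by an absolute power of $R$. In particular, $|\mathcal K|\le\mathrm{poly}$.

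Let $\mathcal R=\mathbb R[z,z^{-1}]$ and
$$\Phi(\nu)=\Big(\sum_j\nu_u(j)z^j\Big)_{u\in\mathcal K}\in\mathcal R^{\mathcal K}.$$
The map $\Phi$ takes convolution to coordinatewise multiplication. Its image $\mathcal M$ is the algebra generated by $z$, the vectors $(z^{u_i})_u$, and their inverses. Measures supported on $v=0$ give all constant vectors. So the vector $E$ that encodes the differences $\nu_u-\nu_{u_0}$ belongs to $\mathcal M$. Put
$$\Delta=\prod_{g=1}^{2R}(z^g-1)^{|\mathcal K|},\qquad h=\deg\Delta\le\mathrm{poly}.$$

*Step 1: multiples of $\Delta$.* Fix $u\in\mathcal K$. For each $u'\ne u$, choose $i$ with $u_i\ne u'_i$ and take the vector
$$(z^{k_i}-z^{u'_i})_{k\in\mathcal K}=\Phi\big(\delta_{(0,e_i)}-\delta_{(u'_i,0)}\big).$$
The product of these vectors vanishes at every key other than $u$. At $u$, it is a signed monomial times a subproduct of the factors of $\Delta$.

Multiply by the remaining factors and by the inverse of that signed monomial. We obtain a measure $\kappa^{u}$ whose image is $\Delta$ at $u$ and zero elsewhere. It is supported on labels of size $\mathrm{poly}$ and has total variation at most $2^{\mathrm{poly}}$.

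Now let $f\in\mathcal R^{\mathcal K}$ have exponents in $[-N',N']$ and coefficients bounded by $\varepsilon'$. Convolve each $\kappa^u$ with the coefficients of $f_u$ in the variable $c$, and add the results. This realizes $\Delta f$ by a measure supported on $|c|\le N'+\mathrm{poly}$, $\|v\|\le\mathrm{poly}$, with masses at most $2^{\mathrm{poly}}\varepsilon'$.

*Step 2: division.* Split $E=E^++E^-$ into its terms with nonnegative and with negative exponents. Expand $E^+/\Delta$ at infinity and keep the nonnegative exponents. Expand $E^-/\Delta$ at zero and keep the negative exponents. Let $f$ be the sum of the two kept parts. Then
$$E=\Delta f+G,$$
where $f$ has exponents in $[-N,N]$ and $G$ has exponents in $[0,h)$.

In either expansion of $1/\Delta$, the $j$-th coefficient after the leading term is at most $(j+1)^h$ in absolute value, by comparison with $(1-z)^{-h}$. So the coefficients of $f$ and $G$ are at most $N^{\mathrm{poly}}\varepsilon$. Step 1 realizes $\Delta f$ within the required bounds, and it also shows that $G\in\mathcal M$.

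*Step 3: the remainder.* The image of $\mathcal M$ in $(\mathcal R/\Delta\mathcal R)^{\mathcal K}$ has dimension at most $h|\mathcal K|$. In a finite-dimensional algebra, the inverse of an element is a polynomial in that element. So this image is generated by $z$ and the vectors $(z^{u_i})_u$. The spans of the monomials of degree at most $0,1,2,\dots$ grow strictly until they stabilize. Hence monomials of degree at most $h|\mathcal K|$ span the image.

It follows that $G=\Phi(\sigma')+\Delta f'$, where $\sigma'$ is supported on labels of size $\mathrm{poly}$. The exponents of $\Delta f'$, and hence of $f'$, are also of size $\mathrm{poly}$. By Step 1, the equation $\Phi(\sigma'')=G$ has a solution supported in a box of labels of size $\mathrm{poly}$.

In this box, the equation is a linear system with coefficients 0 and 1 in $\mathrm{poly}$ unknowns. By Cramer's rule, it has a solution whose masses are at most $2^{\mathrm{poly}}$ times the largest coefficient of $G$. Adding this solution to the measure for $\Delta f$ gives $\sigma$. Finally, choose $C_1$ so that $L$ exceeds all the $\mathrm{poly}$ bounds. ∎

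*Proof of Lemma 3.* The function $\psi$ is the unit step convolved with $r+2$ uniform densities of width $1/(r+2)$. Each of these has a derivative of total variation $2r+4$. Hence $\psi\in C^r$ and $|\psi^{(s)}|\le(2r+4)^s$ for $s\le r$.

By the product and chain rules, $\partial_j^rF$ is a sum of at most $(r+3)^r$ terms. Each term is at most $(2r+4)^r(10/\Lambda)^r$ in absolute value. Since $10(r+3)(2r+4)\le\Lambda/2$ for large $L$, the derivative bound follows.

Integration by parts gives
$$|\hat F(\xi)|\le(2N)^D\,2^{-r}\,(2\pi\|\xi\|_\infty)^{-r}.$$
The last factor sums to less than 1 over $\xi\in\mathbb Z^D\setminus\{0\}$. Poisson summation proves the second claim. ∎

*Proof of Lemma 6.* Consider the six rotations by $\pm\arccos(-3/5)$ about the coordinate axes. Their entries lie in $\frac15\mathbb Z$. By [9], the operator that averages over them has norm at most $\sqrt5/3$ on the mean-zero functions in $L^2(S^2)$.

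Write $R=5^h$ and $\varepsilon=R^{-1/12}/2$. A cap of Euclidean radius $\varepsilon$ has normalized area $\varepsilon^2/4$. For large $h$,
$$\varepsilon^2/4=R^{-1/6}/16>(\sqrt5/3)^h.$$
So the $h$-th power of the operator, applied to the indicator of one such cap, has positive inner product with the indicator of any other.

Given $p\in S^2$, some product of $h$ rotations therefore moves a point within $\varepsilon$ of $e_1$ to a point within $\varepsilon$ of $p$. It moves $e_1$ to within $2\varepsilon=R^{-1/12}$ of $p$. The image of $e_1$ has the form $u/R$ with $u\in\mathbb Z^3$ of norm $R$. ∎
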